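# The Price of Valuation Privacy in Contextual Dynamic Pricing, for Every Valuation Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of differentially private contextual pricing for every bounded class of valuation functions. We use the model of Tang, Ho and Liu: product features are public and adversarial, preference shocks have a known distribution, and the posted prices must hide each buyer's valuation. If the class has sequential fat-shattering dimension $D(\alpha)$, the minimax regret over $T$ rounds under $\epsilon$-differential privacy is

$$\tilde\Theta\Big(\sup_{0<\alpha\le1}\ \min\Big\{T\alpha^2,\ D(\alpha)\Big(1+\frac{\alpha}{\epsilon}\Big)\Big\}\Big).$$

The hidden factors are powers of $\log T$ that do not depend on the class. The upper bound holds with pure privacy and adaptive contexts. The lower bound holds with approximate privacy and oblivious contexts. The main ingredient is a private online forecaster. Given $N$ experts, one of which is nearly correct, it errs by more than $\alpha$ in only $\tilde O(\log N/\alpha^2+\log N/(\alpha\epsilon))$ rounds.

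## 1 Introduction

A seller who learns from purchases reveals something about past buyers through her later prices. Tang, Ho and Liu (2020) asked how much revenue she must give up to limit this leak. In their model, a buyer's valuation is a linear function of $d$ public product features plus a private preference shock. They gave an $\epsilon$-differentially private policy with regret $\tilde O(\sqrt{dT}/\epsilon)$ and no lower bound. They left open more general valuation models, including parameters that change over time.

The underlying question is how the trade-off between privacy and revenue depends on the valuation model. Standard tools do not answer it. Noisy sums of gradients require a convex parametrization. Randomized response applies to any model, but multiplies the regret by $1/\epsilon^2$. Private selection among $N$ candidate models must be repeated whenever the current candidate is refuted, which costs a higher power of $\log N$. For a nonparametric class, $\log N$ is polynomial in $T$, so this loss changes the exponent of the regret.

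Our main result is the formula in the abstract, which answers the question for every class. It assumes no convexity, smoothness or growth condition on the class. It has three consequences.

- The non-private regret curve of a class determines its private regret at every $\epsilon$ (Corollary 1).
- For classes of polynomial dimension, there is a transition at non-private regret $T^{1/3}$. Below it, privacy adds $\tilde O(1/\epsilon)$. Above it, the privacy term grows polynomially with $T$ (Corollary 2).
- We obtain the minimax rates for linear valuations in every dimension, and for time-varying parameters (Corollaries 3 and 4).

Our approach reduces pricing to forecasting purchase probabilities. After each dyadic block of rounds, every candidate model bets against the forecasts made in that block. The seller privately releases one successful bettor, using a log-optimal portfolio of bettors as the base measure of the exponential mechanism. The optimality condition of this portfolio lets us charge the errors in all blocks to one budget, proportional to $\log N$. Each buyer takes part in only $O(\log T)$ releases, however large the class is.

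## 2 Related Work

**Dynamic Pricing.** For linear valuations with known noise, Xu and Wang (2021) obtain non-private regret $O(d\log T)$. Tullii et al. (2024) and Gong et al. (2024) study nonlinear valuations with unknown noise and no privacy. Later work on private pricing treats generalized linear demand (Chen et al., 2020; Zhao et al., 2024) and a nonparametric model with stochastic contexts (Chen et al., 2021). These papers also protect the contexts. We keep contexts public, as Tang et al. (2020) do. This is known as label privacy (Chaudhuri and Hsu, 2011).

**Differentially Private Online Learning.** With $N$ experts, one of which has zero loss, Asi et al. (2023) obtain regret about $\log^2N/\epsilon$ under pure privacy and $\log^{3/2}N/\epsilon$ under approximate privacy. Li and Ye (2026) extend this to small losses. For arbitrary oblivious losses, Asi et al. (2026) obtain $\sqrt T+1/\epsilon$ up to powers of $\log N$ and $\log T$. Zhou (2026) obtains an additive privacy cost for linear bandits with adversarial contexts.

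These works protect more than labels, but they do not give the first power of $\log N$ that a characterization needs. Our forecaster matches, on adaptive contexts, the sample complexity of private hypothesis selection from i.i.d. data (Bun et al., 2019).

Without privacy, the role of sequential dimensions in online regression is due to Rakhlin and Sridharan (2014) and Rakhlin et al. (2015). The case $\epsilon=\infty$ of our formula is a well-specified counterpart of their results.

## 3 Preliminaries and Framework

**Notations.** Let $L=\max\{1,\lceil\log_2T\rceil\}$. Other logarithms are natural. A tilde hides powers of $L$. The positive constants $c,C$ may change from line to line. They depend only on the shock distribution $F$ and the price cap $\bar p$ defined below.

### 3.1 Contextual dynamic pricing framework

Let $\mathcal F$ be a nonempty class of functions from a set $\mathcal X$ to $[-1,1]$, and let $f\in\mathcal F$ be unknown. In round $t$, an adversary who has seen the earlier prices picks a context $x_t\in\mathcal X$. The buyer's valuation is

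$$v_t=f(x_t)+z_t,$$

where the shocks $z_t$ are i.i.d. with known distribution function $F$ and are hidden from the adversary. The seller sees $x_t$, posts a price $p_t\in[0,\bar p]$, and observes only $y_t=\mathbb I\{v_t\ge p_t\}$.

**Assumption 1.** $F$ is twice continuously differentiable, $F'>0$, and $(\log(1-F))''<0$.

Gaussian and logistic shocks satisfy this assumption. At mean valuation $u$, the purchase probability is $Q(p,u)=1-F(p-u)$ and the optimal price is $\Psi(u)=\arg\max_{p\ge0}pQ(p,u)$. The cap $\bar p$ is any constant with $\bar p\ge\Psi(1)$. The revenue lost by posting $p$ is

$$\mathrm{reg}(p,u)=\Psi(u)Q(\Psi(u),u)-pQ(p,u).$$

We use Assumption 1 only through the next lemma, which is proved in Appendix A.

**Lemma 1.** $Q$ and $\Psi$ are continuous, and both are increasing in $u$. There are constants $0<c_0\le1\le C_0$ such that, for all $p\in[0,\bar p]$ and $u,u'\in[-1,1]$, with $\Delta=|u-u'|$:

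(a) $c_0\Delta\le|Q(p,u)-Q(p,u')|\le C_0\Delta$, and $c_0\le Q(p,u)\le1-c_0$.

(b) $\mathrm{reg}(\Psi(u'),u)\le C_0\Delta^2$, and $\mathrm{reg}(p,u)+\mathrm{reg}(p,u')\ge c_0\Delta^2$.

(c) The laws of $u+z_t$ and $u'+z_t$, both clipped to $[-1,\bar p]$, are within total variation distance $C_0\Delta$.

**Dimension.** A complete binary tree of depth $D$, whose internal nodes carry pairs $(x,s)\in\mathcal X\times\mathbb R$, is *$\alpha$-shattered* if the following holds. For every leaf, some $f\in\mathcal F$ has $f(x)\ge s+\alpha/2$ wherever the path to that leaf turns right, and $f(x)\le s-\alpha/2$ wherever it turns left. The sequential fat-shattering dimension $D(\alpha)$ is the supremum of the depths of such trees. It is nonincreasing in $\alpha$ and may be infinite.

### 3.2 Objectives

**Definition 1 (Dwork et al., 2006; Tang et al., 2020).** A policy $\mathcal A$ is $(\epsilon,\delta)$-differentially private if

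$$\Pr(\mathcal A(\mathbf x,\mathbf v)\in\mathcal P)\le e^\epsilon\Pr(\mathcal A(\mathbf x,\mathbf v')\in\mathcal P)+\delta$$

for every context sequence $\mathbf x$, all valuation sequences $\mathbf v,\mathbf v'$ differing in one entry, and every measurable set $\mathcal P$ of price sequences. When $\delta=0$ we call it $\epsilon$-differentially private.

**Seller's regret.** Let $\mathsf{Regret}_{\mathcal A}(T)$ be the supremum of $\mathbb E\sum_{t\le T}\mathrm{reg}(p_t,f(x_t))$ over $f\in\mathcal F$ and over adversaries. Let $\mathsf{Regret}^*_\epsilon(T)$ be its infimum over $\epsilon$-differentially private policies. The value $\epsilon=\infty$ means that there is no privacy constraint. Our target rate is

$$R_\epsilon(T)=\sup_{0<\alpha\le1}\min\{T\alpha^2,\ D(\alpha)(1+\alpha/\epsilon)\}.$$

## 4 Our Algorithm

We first recall the tools on which the algorithm is built.

**Online covers.** An *expert* $g$ maps $x_1,\dots,x_t$ to a guess $g_t\in[-1,1]$. The next lemma is essentially due to Ben-David et al. (2009) and Rakhlin et al. (2015). Appendix B gives a proof.

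**Lemma 2.** For $\beta\in(0,1]$, there is a set $\mathcal G$ of experts with $\log|\mathcal G|\le\min\{D(\beta),T\}\log(4T/\beta)$ and the following property. For every $f\in\mathcal F$ and every $x_1,\dots,x_T$, some $g\in\mathcal G$ has $|g_t-f(x_t)|\le2\beta$ for all $t$.

**Log-optimal portfolios.** Let $\mu$ be a distribution on a finite set $\mathcal G$, and let $W:\mathcal G^2\to\mathbb R$. Choose a distribution $\rho$ on $\mathcal G$ that maximizes $\sum_h\mu(h)V(h)$, where

$$V(h)=\log\sum_g\rho(g)e^{W(h,g)}.\tag{1}$$

The derivative of this objective toward any vertex of the simplex is nonpositive. Hence

$$\sum_h\mu(h)\,e^{W(h,g)-V(h)}\le1\qquad\text{for every }g\in\mathcal G.\tag{2}$$

This is the classical optimality condition for log-optimal investment (Bell and Cover, 1980). The same condition appears in the theory of e-variables (Grünwald et al., 2024) and in rate–distortion theory, which Mir (2012) linked to the exponential mechanism of McSherry and Talwar (2007). We run that mechanism on the dyadic tree of Dwork et al. (2010) and Chan et al. (2011).

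### 4.1 Our private forecaster

Consider a game with $2^L$ rounds and a set $\mathcal G$ of $N$ experts. In round $t$, each expert announces a probability $q_t(g)\in[0,1]$. The forecaster then announces $\hat q_t$ and receives a private bit $y_t$.

Given an accuracy $\alpha\in(0,1]$, set

$$\gamma=\frac1{4L},\qquad\lambda=1-2\gamma,\qquad\sigma=\frac{\alpha}{8L},\qquad\kappa=\frac{\alpha}{256L^2},\qquad\eta=\min\Big\{\frac{\epsilon}{2L},\frac{\alpha}{64L^3}\Big\}.$$

We measure errors by a smoothed hinge, which is nearly zero for errors much smaller than $\alpha$:

$$H(r)=\eta\sigma\log\frac{2^L+\cosh(r/\sigma)}{2^L+1}.$$

Let $r_t(g)=q_t(g)-\hat q_t$. Let $\ell_{t,g}$ be the tangent line to $H$ at $r_t(g)$. Its slope $b_t(g)=H'(r_t(g))$ is the *bet* of expert $g$ against the forecast. For an interval $I$ of rounds, define

$$\widehat W_I(g)=\sum_{t\in I}\ell_{t,g}(y_t-\hat q_t),\qquad W_I(h,g)=\sum_{t\in I}\ell_{t,g}(r_t(h)).$$

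Thus $\widehat W_I(g)$ is the realized payoff of $g$, and $W_I(h,g)$ is the payoff that $h$ predicts for $g$. Only $\widehat W_I$ reads the private bits.

**Algorithm 1: $\mathsf{Forecast}(I,\mu_I)$.** The inputs are a dyadic interval and a distribution on $\mathcal G$. The outputs are two functions $B_I,V_I:\mathcal G\to\mathbb R$. The first call uses $I=\{1,\dots,2^L\}$ and the uniform distribution.

1. If $I=\{t\}$, announce $\hat q_t=\sum_g\mu_I(g)q_t(g)$, store $y_t$, and return $B_I=V_I=0$. Otherwise let $I_1,I_2$ be the two halves of $I$.
2. Call $\mathsf{Forecast}(I_1,\mu_I)$.
3. Call $\mathsf{Forecast}(I_2,\mu_{I_2})$, where $\mu_{I_2}\propto\mu_I\exp\big(\frac{\lambda}{1-\gamma}B_{I_1}\big)$.
4. Compute a log-optimal portfolio $\rho_I$ for $(\mu_I,W_I)$, and define $V_I$ by (1).
5. **Release** an expert $g_I$, drawn with probability proportional to $\rho_I(g)e^{\widehat W_I(g)}$.
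6. Return $V_I$ and
$$B_I=\lambda(B_{I_1}+B_{I_2})+\gamma\big(W_I(\cdot,g_I)-V_{I_1}-V_{I_2}\big).$$

### 4.2 Our private pricing algorithm

For $k=1,\dots,L$, we run one copy of Algorithm 1 with accuracy $\alpha_k=2^{-k}$. Let $\kappa_k$ be its value of $\kappa$. Its expert set $\mathcal G_k$ is given by Lemma 2 with $\beta_k=\kappa_k/(2C_0)$.

**Algorithm 2: Private pricing.** In round $t$, after seeing $x_t$:

1. Let $\mu^k$ be the distribution that copy $k$ holds for its next round. For $p\in[0,\bar p]$, put $\hat q^k(p)=\sum_{g\in\mathcal G_k}\mu^k(g)Q(p,g_t)$.
2. Put $\bar q^L=\hat q^L$. For $k=L-1,\dots,1$, let $\bar q^k(p)$ be the projection of $\bar q^{k+1}(p)$ onto $[\hat q^k(p)-\alpha_k,\ \hat q^k(p)+\alpha_k]$.
3. Let $\hat u_t$ be the smallest $u\in[-1,1]$ with $Q(\Psi(u),u)=\bar q^1(\Psi(u))$. Post $p_t=\Psi(\hat u_t)$.
4. Draw $k_t$ uniformly from $\{1,\dots,L\}$. Advance only copy $k_t$ by one round, giving it the announcements $Q(p_t,g_t)$ and the bit $y_t$.

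Line 2 is a version of Lepski's (1991) method. The function $\bar q^1$ is continuous, and $\bar q^1(p)\in[Q(p,-1),Q(p,1)]$. The equation in line 3 therefore has a solution, by the intermediate value theorem.

## 5 Analysis on Privacy and Regret

This section proves our main result, which combines Theorems 2, 4 and 5.

**Theorem 1.** *Under Assumption 1, for every class $\mathcal F$, every $T\ge1$ and every $\epsilon\in(0,\infty]$,*

$$\frac cL\,R_\epsilon(T)\ \le\ \mathsf{Regret}^*_\epsilon(T)\ \le\ CL^7R_\epsilon(T).$$

We need three properties of $H$.

**Lemma 3.** For every real $r$:

(i) $H$ is convex, $|H'|\le\eta$, and $0\le H(r)\le r^2/2$.

(ii) $H(r)\ge\eta(|r|-\alpha/4)$.

(iii) If $\ell$ is a tangent line to $H$ with slope $b$, then $\sigma|b|\le\big(H(r)-\ell(r)\big)+2H(r)+2\cdot2^{-L}$.

*Proof.* The function $u\mapsto H(\sigma u)/(\eta\sigma)$ is the log moment generating function of a symmetric variable on $\{-1,0,1\}$. So $H(0)=H'(0)=0$, $|H'|\le\eta$, and $0\le H''\le\eta/\sigma\le1$. This gives (i).

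Part (ii) follows from $\cosh u\ge e^{|u|}/2$ and $\log(2^{L+1}+2)\le2L$.

For (iii), note that $H(r)+\eta\sigma\log(1+2^{-L})=\eta\sigma\log(1+2^{-L}\cosh(r/\sigma))$. We have $\cosh(u\pm1)\le3\cosh u$, and $1+3a\le(1+a)^3$ for $a\ge0$. Therefore $H(r\pm\sigma)\le3H(r)+2\cdot2^{-L}$. Taking the sign of $b$, convexity gives $\ell(r)+\sigma|b|=\ell(r\pm\sigma)\le H(r\pm\sigma)$. □

### 5.1 Privacy guarantee

**Theorem 2 (Privacy guarantee).** *The releases of Algorithm 1 are $\epsilon$-differentially private with respect to the bits $y_t$. Algorithm 2 is $\epsilon$-differentially private.*

*Proof.* Fix a sequence of releases. Its probability is a product of one factor from line 5 for each internal node $I$. The portfolios, forecasts and bets in these factors are determined by the announcements and the earlier releases.

Changing $y_t$ affects only the $L$ factors with $t\in I$. In each, it changes every $\widehat W_I(g)$ by $|b_t(g)|\le\eta$, so the factor changes by a ratio of at most $e^{2\eta}$. The product changes by a ratio of at most $e^{2L\eta}\le e^\epsilon$.

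For Algorithm 2, fix the indices $k_t$ and the releases of all copies. Together with the contexts, these determine all prices. The valuation $v_t$ then enters the probability of this transcript only through $y_t$, in at most $L$ factors of copy $k_t$. The same bound applies, and the prices are a post-processing of the transcript. □

The proof is unchanged if each context is a function of the earlier prices.

### 5.2 Regret guarantee

We first analyze Algorithm 1 in the following environment. Given the entire past, $y_t$ is Bernoulli with mean $q_t^*$. Both $q_t^*$ and the announcements $q_t(\cdot)$ are arbitrary functions of the earlier releases. Call an expert $h$ *accurate* on a run if $|q_t(h)-q_t^*|\le\kappa$ for all $t$.

**Theorem 3 (Forecasting guarantee).** *Suppose that every run has an accurate expert, which may depend on the run. Then the number $M$ of rounds with $|\hat q_t-q_t^*|>\alpha$ satisfies*

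$$\mathbb EM\le\Big(\frac{3072\,L^4}{\alpha^2}+\frac{96\,L^2}{\alpha\epsilon}\Big)\log N.$$

The analysis has four steps.

- **Step 1** shows that each update $B_I$ has exponential moment at most one.
- **Step 2** turns this into an inequality that holds for every sequence of releases.
- **Step 3** shows that sequences of releases with many errors are improbable, which proves Theorem 3.
- **Step 4** converts forecasting errors into lost revenue.

**Step 1.** Write $\mu[\phi]=\sum_h\mu(h)\phi(h)$.

**Lemma 4.** On every run and for every node $I$, we have $\mu_I[e^{W_I(\cdot,g)-V_I}]\le1$ for all $g$, and $\mu_I[e^{B_I}]\le1$.

*Proof.* At an internal node, the first claim is (2). At a leaf $I=\{t\}$, write $\ell=\ell_{t,g}$ and $b=b_t(g)$. Since $\ell(0)+b^2=\ell(b)\le H(b)\le b^2/2$, we have $\ell(0)\le-b^2/2$. Under $\mu_I$, the variable $r_t(\cdot)$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives $\mu_I[e^{\ell(r_t)}]\le e^{-b^2/2+b^2/8}\le1$.

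We prove the second claim by induction. It is trivial at leaves. At an internal node, put $\nu=\lambda/(1-\gamma)\in(0,1)$ and $U_i=W_{I_i}(\cdot,g_I)-V_{I_i}$. Since $W_I=W_{I_1}+W_{I_2}$,

$$B_I=\lambda(\nu B_{I_1}+B_{I_2})+\gamma(\nu B_{I_1}+U_2)+\gamma U_1.\tag{3}$$

By induction and Jensen's inequality, $\mu_I[e^{\nu B_{I_1}}]\le1$. By line 3, it follows that $\mu_I[e^{\nu B_{I_1}+\phi}]\le\mu_{I_2}[e^\phi]$ for every $\phi$. The right side is at most one for $\phi=B_{I_2}$, by induction, and for $\phi=U_2$, by the first claim. The first claim also gives $\mu_I[e^{U_1}]\le1$. It applies to the later release $g_I$ because it holds for every $g$.

The weights in (3) sum to one, so Hölder's inequality finishes the proof. □

**Step 2.** Fix an expert $h$. For each node $I$, define

$$\Lambda_I=\sum_{t\in I}H(r_t(h)),\qquad d_I(g)=\Lambda_I-W_I(h,g),\qquad s_I=\Lambda_I-V_I(h).$$

Write $\Lambda$ for $\Lambda_I$ at the root, and $d_I$ for $d_I(g_I)$. Tangent lines lie below $H$, so $d_I(g)\ge0$, and hence $s_I\ge0$. From now on, sums and products over $I$ range over internal nodes.

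**Lemma 5.** Let $\omega_I=(1-\gamma)\lambda^{\mathrm{depth}(I)}\in(0,1)$. On every run and for every $h$,

$$\frac\Lambda2+\frac1{8L}\sum_I(s_I+d_I)+\sum_I\omega_I(s_I-d_I)\le4L\log N.\tag{4}$$

*Proof.* Let $\bar s_j$ and $\bar d_j$ be the sums of $s_I$ and $d_I$ over the nodes of depth $j$. Leaves have $V_I=0$, so $\bar s_L=\Lambda$.

The last bracket in line 6, evaluated at $h$, equals $s_{I_1}+s_{I_2}-d_I$. Unrolling the recursion and applying Lemma 4 at the root gives

$$\gamma\sum_{j=0}^{L-1}\lambda^j(\bar s_{j+1}-\bar d_j)=B_{\rm root}(h)\le\log N.$$

Since $W_{\rm root}(h,h)=\Lambda$, Lemma 4 with $g=h$ also gives $\bar s_0\le\log N$. Multiply the display by $\lambda/\gamma$ and add this inequality:

$$\lambda^L\Lambda+\sum_{j=0}^{L-1}\lambda^j(\bar s_j-\lambda\bar d_j)\le(\lambda/\gamma+1)\log N\le4L\log N.$$

Finally, use $\lambda^L\ge1/2$ and the identity $\bar s_j-\lambda\bar d_j=(1-\gamma)(\bar s_j-\bar d_j)+\gamma(\bar s_j+\bar d_j)$. □

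**Step 3.** Each bit is reused at $L$ nodes, and later portfolios depend on it through earlier releases. So we cannot treat $\widehat W_I$ as a fresh estimate. Instead, we bound the probability of each complete sequence of releases.

*Proof of Theorem 3.* Fix a sequence of releases $\tau=(g_I)_I$ and an expert $h$ that is accurate on it. The sequence $\tau$ determines all $q_t^*$, $q_t(\cdot)$, $\hat q_t$ and $\rho_I$.

By (1), $\rho_I^h(g)=\rho_I(g)e^{s_I-d_I(g)}$ is a probability distribution. Its divergence from $\rho_I$ is nonnegative, which means that

$$\mathbb E_{g\sim\rho_I^h}\,d_I(g)\le s_I.\tag{5}$$

We have $\widehat W_I(g)=W_I(h,g)+\zeta_I(g)$, where $\zeta_I(g)=\sum_{t\in I}b_t(g)(y_t-q_t(h))$. Given the bits, line 5 therefore releases $g_I$ with probability

$$\frac{\rho_I^h(g_I)\,e^{\zeta_I(g_I)}}{\mathbb E_{\rho_I^h}e^{\zeta_I}}\ \le\ \rho_I^h(g_I)\exp\big(\zeta_I(g_I)-\mathbb E_{\rho_I^h}\zeta_I\big),$$

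by Jensen's inequality. Define

$$a_t=\sum_{I\ni t}\big(b_t(g_I)-\mathbb E_{g\sim\rho_I^h}b_t(g)\big).$$

This depends only on $\tau$ and $h$. By the chain rule,

$$\Pr(\tau,y)\le\prod_I\rho_I^h(g_I)\cdot\prod_t(q_t^*)^{y_t}(1-q_t^*)^{1-y_t}\,e^{a_t(y_t-q_t(h))}.$$

With $\tau$ fixed, the sum over $y$ factorizes. By Hoeffding's lemma and the accuracy of $h$, its $t$-th factor is at most $\exp(\kappa|a_t|+a_t^2/8)$. Since $|a_t|\le2L\eta\le8\kappa$, we obtain

$$\Pr(\tau)\le\prod_I\rho_I^h(g_I)\cdot\exp\Big(2\kappa\sum_t|a_t|\Big).\tag{6}$$

Next apply Lemma 3(iii) at $r=r_t(h)$ and sum over $t\in I$. For every $g$,

$$\sigma\sum_{t\in I}|b_t(g)|\le d_I(g)+2\Lambda_I+2|I|\,2^{-L}.$$

Use this once with $g=g_I$, and once averaged over $\rho_I^h$ together with (5). Summing over the $L$ levels gives $\sigma\sum_t|a_t|\le\sum_I(s_I+d_I)+4L\Lambda+4L$. As $2\kappa/\sigma=1/(16L)$,

$$2\kappa\sum_t|a_t|\le\frac1{16L}\sum_I(s_I+d_I)+\frac{\Lambda+1}4\le4L\log N-\frac\Lambda4+\frac14-\sum_I\omega_I(s_I-d_I),$$

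where the second inequality follows from (4). Substituting into (6),

$$\Pr(\tau)\,e^{\Lambda/4}\le e^{1/4}N^{4L}\prod_I\rho_I(g_I)\,e^{(1-\omega_I)(s_I-d_I(g_I))}.\tag{7}$$

For fixed $h$, the quantities $\rho_I$, $s_I$ and $d_I(\cdot)$ depend only on the releases before $g_I$. By Jensen's inequality, $\sum_g\rho_I(g)e^{(1-\omega_I)(s_I-d_I(g))}\le1$. Summing out the releases from last to first shows that the product in (7) has total mass at most one over all $\tau$.

In a round with $|\hat q_t-q_t^*|>\alpha$, an accurate $h$ has $|r_t(h)|\ge3\alpha/4$. So Lemma 3 gives $\Lambda\ge\eta\alpha M/2$. Now sum (7) over all pairs $(h,\tau)$ with $h$ accurate on $\tau$:

$$\mathbb E\,e^{\eta\alpha M/8}\le e^{1/4}N^{4L+1}.$$

For $N\ge2$, Jensen's inequality yields $\mathbb EM\le48L\log N/(\eta\alpha)$. The theorem follows because $1/\eta\le64L^3/\alpha+2L/\epsilon$. For $N=1$, the forecaster copies the accurate expert and $M=0$. □

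**Step 4.** We now return to pricing.

**Theorem 4 (Regret guarantee).** *Algorithm 2 has regret at most $CL^7R_\epsilon(T)+C/T$. Moreover, $\mathsf{Regret}^*_\epsilon(T)\le CL^7R_\epsilon(T)$.*

*Proof.* Let $q_t^*=Q(p_t,f(x_t))$. Say that copy $k$ *errs* in round $t$ if $|\hat q^k(p_t)-q_t^*|>\alpha_k$. Let $M_k$ count these rounds, whether or not $k_t=k$.

Fix $k$. Condition on all indices $k_t$, on the coins of the adversary and of the other copies, and on the shocks in the rounds with $k_t\ne k$. Then every context and price is a function of the earlier releases of copy $k$. The shocks in the rounds of copy $k$ remain i.i.d. So copy $k$ faces the environment of Theorem 3, once we append dummy rounds with $q_t(\cdot)=q_t^*=0$ to reach $2^L$ rounds.

Lemmas 2 and 1(a) supply an accurate expert, and $\log|\mathcal G_k|\le CL\,D(\beta_k)$. Theorem 3 thus bounds the expected number of errors in rounds with $k_t=k$. After removing the conditioning, this number equals $\mathbb EM_k/L$, because $k_t$ is drawn after the error in round $t$ is determined. Since $\alpha_k=512C_0L^2\beta_k$,

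$$\alpha_k^2\,\mathbb EM_k\le\min\Big\{T\alpha_k^2,\ CL^2D(\beta_k)\Big(L^4+\frac{L^2\alpha_k}\epsilon\Big)\Big\}\le CL^6R_\epsilon(T).\tag{8}$$

Consider one round, and let $k$ be the smallest index of a copy that errs. If $k>1$, then $|\bar q^{k-1}(p_t)-q_t^*|\le2\alpha_{k-1}=4\alpha_k$. The remaining projections are onto intervals that contain $q_t^*$, so $|\bar q^1(p_t)-q_t^*|\le4\alpha_k$. This bound is trivial if $k=1$. If no copy errs, the distance is at most $\alpha_L\le1/T$.

By line 3, $\bar q^1(p_t)=Q(p_t,\hat u_t)$. Lemma 1 now gives

$$\mathrm{reg}(p_t,f(x_t))\le C\big(\bar q^1(p_t)-q_t^*\big)^2\le\frac C{T^2}+C\sum_k\alpha_k^2\,\mathbb I\{\text{copy }k\text{ errs in round }t\}.$$

Summing over $t$ and using (8) proves the first claim.

If $D(1/T)\ge1$, then $R_\epsilon(T)\ge1/T$, and the second claim follows. Otherwise $\mathcal F$ has sup-norm diameter $\Delta\le1/T$. Since $D(\alpha)\ge1$ for $\alpha<\Delta$, we have $R_\epsilon(T)\ge T\Delta^2$. Pricing according to a fixed member of $\mathcal F$ is then private and has regret at most $C_0T\Delta^2$. □

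### 5.3 Lower bound

**Theorem 5 (Lower bound).** *Every $(\epsilon,\delta)$-differentially private policy with $\delta\le\epsilon$ has regret at least $cR_\epsilon(T)/L$, even when the contexts are fixed in advance.*

Fix such a policy. A *market* is a fixed sequence of contexts and mean valuations. The first lemma uses a standard coupling argument (see Acharya et al., 2021).

**Lemma 6.** Suppose that two markets agree before a block of $m$ rounds. Within the block, suppose that they have the same contexts and constant mean valuations $u_+,u_-\in[-1,1]$, with $u_+-u_-\ge\alpha$. Then their expected regrets in the block sum to at least $c\min\{m\alpha^2,\ 1+\alpha/\epsilon\}$.

*Proof.* Let $\Delta=u_+-u_-$. Let $\mathrm{TV}_j$ be the total variation distance between the two laws of the price posted after $j$ rounds of the block. By Lemma 1(a), each round of the block adds at most $C\Delta^2$ to the divergence between the histories. Pinsker's inequality gives $\mathrm{TV}_j\le C\Delta\sqrt j$.

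Clipping valuations to $[-1,\bar p]$ changes no purchase. By Lemma 1(c), the two clipped sequences can be coupled to differ in at most $C_0\Delta j$ entries in expectation. Changing one entry moves the law of the prices by at most $\epsilon+\delta\le2\epsilon$ in total variation. Hence $\mathrm{TV}_j\le2C_0\epsilon\Delta j$.

So $\mathrm{TV}_j\le1/2$ for $0\le j\le c(\Delta^{-2}+(\epsilon\Delta)^{-1})$. By Lemma 1(b), each such round contributes at least $c_0\Delta^2/2$. The total is at least $c\min\{m\Delta^2,1+\Delta/\epsilon\}$, which is nondecreasing in $\Delta$. □

We cannot apply Lemma 6 directly along a shattered tree, because the exact value of $f$ at one node may reveal later turns of the path. We first thin the tree to prevent this.

**Lemma 7.** Let $D=\min\{D(\alpha),T\}\ge1$ and $n=\lceil D/(5L)\rceil$. There are contexts $x(\xi_{<i})$, numbers $u(\xi_{\le i})\in[-1,1]$ and functions $f_\xi\in\mathcal F$, for $\xi\in\{+,-\}^n$ and $i\le n$, such that

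$$u(\xi_{<i},+)-u(\xi_{<i},-)\ge\alpha,\qquad|f_\xi(x(\xi_{<i}))-u(\xi_{\le i})|\le T^{-2}.$$

*Proof.* Take an $\alpha$-shattered tree of depth $D$, with one witnessing function for each leaf. Let $S$ be a set of at least two leaves. Walk down from the root, always entering a child that contains at least as many leaves of $S$ as its sibling. The $D$ siblings passed over contain $|S|-1\ge|S|/2$ leaves of $S$ in total. So at some node, with context $x$, each child contains at least $|S|/(2D)$ of them.

Split $[-1,1]$ into $2T^2$ intervals of length $T^{-2}$. In each of the two children, keep the leaves of $S$ whose value at $x$ lies in the most frequent interval. This gives sets $S_+$ and $S_-$, each of size at least $|S|/(4DT^2)\ge2^{-5L}|S|$. Let $u(\pm)$ be the value at $x$ of any member of $S_\pm$. Shattering gives $u(+)-u(-)\ge\alpha$.

Start with all $2^D$ leaves and recurse on $S_+$ and $S_-$. Before step $i\le n$, each set has size at least $2^{D-5L(i-1)}>1$, so $n$ steps are possible. Take $f_\xi$ from the final set $S_\xi$. □

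*Proof of Theorem 5.* Fix $\alpha\in(0,1]$ with $D(\alpha)\ge1$, and let $A=\min\{T\alpha^2,D(\alpha)(1+\alpha/\epsilon)\}$. Replacing $D(\alpha)$ by $D$ does not change $A$.

Draw $\xi$ uniformly, and form $n$ blocks of $m=\lfloor T/n\rfloor$ rounds. Block $i$ has context $x(\xi_{<i})$ and mean valuation $u(\xi_{\le i})$. Any remaining rounds have nonnegative regret and are ignored. Apply Lemma 6 to each block, conditionally on $\xi_{<i}$. The expected regret is at least

$$c\min\{T\alpha^2,\ n(1+\alpha/\epsilon)\}\ge cA/L.$$

Now replace these mean valuations by those of $f_\xi$. By Lemma 1(c), the law of the history moves by at most $C_0/T$ in total variation. The total regret lies in $[0,\bar pT]$, and $\mathrm{reg}$ is Lipschitz in $u$. So the regret against $\mathcal F$ is at least $cA/L-C$.

Separately, apply Lemma 6 to a single block of $T$ rounds, using two functions that differ by at least $\alpha$ at one context. This gives regret at least $c\min\{A,1\}$.

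Use the first bound when $A$ exceeds a large enough constant times $L$, and the second otherwise. In both cases the regret is at least $cA/L$. Take the supremum over $\alpha$. □

## 6 Examples

We first show that the private regret can be read off from the non-private regret.

**Corollary 1.** *Let $R(n)=\mathsf{Regret}^*_\infty(n)$. For every class,*

$$\mathsf{Regret}^*_\epsilon(T)=\tilde\Theta\Big(\max_{1\le n\le T}R(n)\min\Big\{\frac Tn,\ 1+\frac1\epsilon\sqrt{\frac{R(n)}n}\Big\}\Big).$$

*Proof.* By Theorem 1, we may replace $R(n)$ by $R_\infty(n)=na_n^2$, where $a_n\le1$. The maximum becomes $Z=\max_na_n^2\min\{T,n(1+a_n/\epsilon)\}$.

For $\alpha<a_n$, monotonicity of $D$ gives $D(\alpha)\ge n\alpha^2$. Hence $R_\epsilon(T)\ge Z$.

Conversely, given $\alpha\le1$ with $D(\alpha)\ge1$, take $n=\min\{T,\lfloor D(\alpha)/\alpha^2\rfloor\}$. Then $a_n\ge\alpha$ and $n\ge\frac12\min\{T,D(\alpha)/\alpha^2\}$. Hence $Z\ge R_\epsilon(T)/2$. □

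In the remaining examples, $1/T\le\epsilon\le1$. Up to a factor of two, $R_\epsilon(T)$ is the sum of $R_\infty(T)$ and $\sup_\alpha\min\{T\alpha^2,\alpha D(\alpha)/\epsilon\}$. Each rate below comes from optimizing these two terms.

**Corollary 2 (Polynomial dimension).** *If $D(\alpha)=\Theta(\alpha^{-p})$, then*

$$\mathsf{Regret}^*_\epsilon(T)=\begin{cases}\tilde\Theta\big(T^{\frac p{p+2}}+1/\epsilon\big),&p\le1,\\[2pt]\tilde\Theta\big(T^{\frac p{p+2}}+T^{\frac{p-1}{p+1}}\epsilon^{-\frac2{p+1}}\big),&p\ge1.\end{cases}$$

For example, Lipschitz valuations on $[0,1]^d$, with $d$ fixed, have $p=d$.

**Corollary 3 (Linear valuations).** *For $f(x)=\langle x,\theta\rangle$, with $x$ and $\theta$ in the unit ball of $\mathbb R^d$,*

$$\mathsf{Regret}^*_\epsilon(T)=\tilde\Theta\Big(\min\{d,\sqrt T\}+\min\big\{\sqrt d/\epsilon,\ (T/\epsilon^2)^{1/3}\big\}\Big).$$

*Proof.* Coordinate vectors give $D(\alpha)\ge\min\{d,\lfloor\alpha^{-2}\rfloor\}$. The $2^D$ parameters that shatter a tree of depth $D$ are $\alpha$-separated, so $D\le d\log_2(1+2/\alpha)$. Along a uniformly random path with signs $\xi_i$ and contexts $x_i$, we have $D\alpha/2\le\mathbb E\|\sum_i\xi_ix_i\|\le\sqrt D$, so $D\le4/\alpha^2$. □

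The next result answers the question of Tang et al. (2020) about time-varying parameters. It is proved in Appendix C.

**Corollary 4 (Drifting valuations).** *Let $v_t=\langle x_t,\theta_t\rangle+z_t$, with $x_t,\theta_t$ in the unit ball of $\mathbb R^d$ and $\sum_t\|\theta_{t+1}-\theta_t\|\le P$, where $P\in[1,\epsilon T]$ is known. The minimax private regret is*

$$\tilde\Theta\Big(\min\big\{\sqrt{PT},\ (dP^2T)^{1/3}\big\}+\min\big\{\sqrt d\,P/\epsilon,\ (P^2T/\epsilon^2)^{1/3}\big\}\Big).$$

## 7 Discussion: Label-Private Online Classification

Theorem 3 does not refer to prices, and it also applies to realizable online classification with public features and private labels. Let a binary class have Littlestone dimension $D$, and let $\epsilon\le1$. Rounding the experts of Lemma 2 with $\beta=1/8$ gives $\log N=O(DL)$ experts, one of which predicts every label.

Run Algorithm 1 with $\alpha=1/3$ and round its forecasts. The result is $\epsilon$-label-private. It makes $O(DL^5+DL^3/\epsilon)$ mistakes in expectation, even when the features adapt to past predictions.

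Conversely, follow a random path in a shattered tree and repeat each node $\lceil1/(2\epsilon)\rceil$ times. During these repetitions, the two possible labels give predictions within total variation distance $1/2$. This forces $\Omega(\min\{T,D/\epsilon\})$ mistakes.

The optimal mistake bound is therefore $\tilde\Theta(\min\{T,D/\epsilon\})$ for every binary class. For comparison, Kaplan et al. (2023) obtain $\tilde O(D^2/\epsilon^2)$ and Lyu (2025) obtains $\tilde O(D^{9.5}/\epsilon)$, under approximate notions of privacy that also protect the features.

## 8 Conclusion and Future Work

When contexts are public and the shock distribution is known, one formula in the sequential fat-shattering dimension describes the trade-off between valuation privacy and revenue.

Three questions remain. Our upper and lower bounds differ by a factor of $O(\log^8T)$, which we have not optimized. Algorithm 2 enumerates online covers, so it is not computationally efficient for general classes. Finally, we do not know the corresponding characterization when the shock distribution must also be learned.

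## A Properties of the Optimal Pricing Function

*Proof of Lemma 1.* The function $m=(1-F)/F'$ is positive and continuously differentiable, and $m'<0$. We have

$$\partial_p\,[pQ(p,u)]=-F'(p-u)\,\big(p-m(p-u)\big).$$

The last bracket is negative at $p=0$, and its derivative in $p$ exceeds one. So it has a unique zero, which is $\Psi(u)$. By the implicit function theorem, $\Psi'(u)$ equals $-m'/(1-m')$ evaluated at $\Psi(u)-u$. This is continuous and lies in $(0,1)$.

By compactness, $|\partial_p[pQ(p,u)]|$ lies between two positive constant multiples of $|p-\Psi(u)|$ on $[0,\bar p]\times[-1,1]$. Thus $\mathrm{reg}(p,u)=\Theta((p-\Psi(u))^2)$. Also $|\Psi(u)-\Psi(u')|=\Theta(\Delta)$. These two facts give (b).

Part (a) holds because $F'$ is positive and continuous. For (c), the density on $(-1,\bar p)$ and the masses of the two endpoints are Lipschitz in $u$. □

## B Construction of the Online Covers

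*Proof of Lemma 2.* Split $[-1,1]$ into $m\le3/\beta$ consecutive cells of length $\beta$, the last possibly shorter. If $D(\beta)\ge T$, use all $m^T$ sequences of cell midpoints.

Otherwise, for $\mathcal V\subseteq\mathcal F$, let $\mathcal V(x,i)$ be the set of $f\in\mathcal V$ with $f(x)$ in cell $i$. Let $i(\mathcal V,x)$ be a cell maximizing the dimension of $\mathcal V(x,i)$ at scale $\beta$, where the empty class has dimension $-1$.

If $\mathcal V$ is nonempty and $|i-i(\mathcal V,x)|\ge2$, then $\mathcal V(x,i)$ has smaller dimension than $\mathcal V$. Indeed, otherwise both subclasses would have the dimension of $\mathcal V$. Their cells are at least $\beta$ apart, so joining their trees under the root $x$ would give a deeper shattered tree.

An expert is specified by a list of at most $D(\beta)$ pairs (round, cell). It starts with $\mathcal V=\mathcal F$. In a listed round with cell $i$, it outputs the midpoint of that cell and replaces $\mathcal V$ by $\mathcal V(x_t,i)$. In other rounds, it outputs the midpoint of cell $i(\mathcal V,x_t)$. There are at most $(1+Tm)^{D(\beta)}\le(4T/\beta)^{D(\beta)}$ experts.

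Given $f$ and the contexts, list the rounds in which the cell of $f(x_t)$ is at least two away from $i(\mathcal V,x_t)$, together with that cell. Each listed round lowers the dimension of $\mathcal V$ and keeps $f\in\mathcal V$. So there are at most $D(\beta)$ of them. The resulting expert is always within $2\beta$ of $f(x_t)$. □

## C Drifting Valuations

*Proof of Corollary 4.* Put $D_P(\alpha)=P\min\{\alpha^{-2},\sqrt d/\alpha\}$. The stated rate is $R_\epsilon(T)$ with $D_P$ in place of $D$, up to constants.

**Upper bound.** The proof of the first claim of Theorem 4 uses the class only through its online covers. It therefore suffices to construct a cover with $\log|\mathcal G|=O(D_P(\beta)\log(4T/\beta))$.

Consider a stretch of rounds in which $\theta_t$ has path length at most $P'$ and stays in a set $\mathcal K$, the intersection of the unit ball with a ball of radius $r$. Keep a point $w\in\mathcal K$ and predict $\langle w,x_t\rangle$. Whenever the error exceeds $\beta$, move $w$ by $\pm\beta x_t$ in the correcting direction and project onto $\mathcal K$.

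Each update lowers $\|w-\theta_t\|^2$ by at least $\beta^2$. This quantity starts at most $4r^2$, and the drift raises it by at most $4rP'$ in total. So there are at most $4r(r+P')/\beta^2$ updates. An expert can reproduce this procedure with error at most $\beta$ in every round, if it is told the round, the sign and the rounded mean valuation of each update. This takes $O(\log(4T/\beta))$ bits per update.

With one stretch and $r=1$, there are at most $8P/\beta^2$ updates. This suffices when $\beta\sqrt d>1$.

Otherwise put $\varrho=\beta\sqrt d$. Cut the horizon into at most $1+P/\varrho$ stretches, each with internal path length at most $\varrho$. Each stretch lies in a ball of radius $2\varrho$ around a point of a fixed $\varrho$-net of the unit ball, so it needs at most $24d$ updates. Its starting round, net point and updates take $O(d\log(4T/\beta))$ bits. The total is $O((P\sqrt d/\beta)\log(4T/\beta))$ bits, as required.

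**Lower bound.** Fix $\alpha\le1$. Let $k=\min\{d,\lfloor\alpha^{-2}\rfloor\}$ and $J=\lceil P/(\alpha\sqrt k)\rceil$. In each of $J$ epochs, draw the first $k$ coordinates of $\theta$ independently and uniformly from $\{\pm\alpha/2\}$, and set the others to zero. The path length is at most $(J-1)\alpha\sqrt k\le P$.

Each epoch has $k$ blocks, and its $i$-th block uses the $i$-th coordinate vector as its context. Keep the first $n=\min\{Jk,T\}$ blocks, and give each $\lfloor T/n\rfloor$ rounds. Since $Jk\ge D_P(\alpha)/2$, applying Lemma 6 to each block gives regret at least $c\min\{T\alpha^2,D_P(\alpha)(1+\alpha/\epsilon)\}$. □
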